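\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,cite,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand\bLambda{\boldsymbol{\Lambda}}
\newcommand\bzeta{\boldsymbol{\zeta}}
\newcommand\tldx{\widetilde{\mathbf{x}}}
\newcommand\mcf{\mathcal{F}}
\newcommand\bE{\mathbb{E}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\be{\mathbf{e}}
\newcommand\bh{\mathbf{h}}
\newcommand\bI{\mathbf{I}}
\newcommand\bL{\mathbf{L}}
\newcommand\bP{\mathbf{P}}
\newcommand\prox{\mathrm{prox}}

\title{A Short Proof of the Privacy-Utility Bound for Locally Differentially Private Federated Learning with Composite Objectives}
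\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang, Fay and Johansson on dynamic privacy allocation in federated learning. The theorem states that, for strongly convex composite problems, their locally differentially private algorithm has a noise-induced error that stays bounded as the number of rounds grows. The proof rests on the observation that each round splits one error vector into its average, which enters the primal update, and its deviation from the average, which is the new dual error. Pythagoras' theorem reunites the two parts, and the primal-dual analysis becomes a three-line calculation valid for every realization of the noise. The same proof lowers the constant in the error bound from $20$ to $8$ and relaxes the step-size restriction $\gamma\le 1/4$ to $\gamma<1$.
\end{abstract}

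\section{Introduction}
In federated learning (FL), workers train a common model by exchanging messages with a server. Local differential privacy (LDP) limits what these messages reveal, even to the server, and is usually obtained by adding noise to them. If a fixed privacy budget is spread evenly over $T$ rounds, the noise variance grows with $T$, and a long run can be worse than a short one. Hong, Wang and Zhou \cite{hong} analyzed a geometrically decreasing variance as an alternative for centralized gradient descent. Zhang, Fay and Johansson \cite{zhang} combined such a schedule with a primal-dual FL algorithm for composite problems. Their main result \cite[Theorem 4.5]{zhang} guarantees LDP and bounds the error due to the noise uniformly in $T$.

Most of the proof in \cite{zhang} is spent on a one-step inequality for a Lyapunov function. After a fixed point has been constructed, the primal and dual errors are expanded separately, and the noise is followed through both expansions. This takes nine multi-line displays and two applications of Young's inequality. Shorter arguments are available in decentralized optimization. The shortest we know is that of Alghunaim, Ryu, Yuan and Sayed \cite[Theorem 1]{puda}, which builds on \cite{p2d2} and covers the noiseless version of the algorithm.\footnote{Take $\mathcal B=\sqrt\gamma\,\bL$, $\bar{\mathcal A}=\bI-\gamma\bL$ and $\mathcal C=0$ in \cite{puda}.} It squares two error recursions, cancels their cross terms, and converts the resulting matrix-weighted norm back to the Euclidean one. These steps remain when the network is specialized to a server, and the recent analysis in \cite[Lemma 2]{guo} uses them too. Xu et al.\ \cite{xu} instead factor the iteration into four operators, and Li et al.\ \cite{lead} treat stochastic gradients. Closest in spirit to our argument is the analysis of ProxSkip \cite{proxskip}, whose federated version communicates at random times and has no regularizer. We borrow two ideas from it: averaging over ``communicate'' and ``do not communicate'', and using firm nonexpansiveness, which for an orthogonal projection is Pythagoras' theorem.

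\begin{table}[htbp]
\centering
\caption{Proofs of the one-step primal-dual inequality.}
\label{tab-1}
\medskip
\small
\begin{tabular}{lll}
\toprule
\bf Analysis & \bf Setting & \bf Method\\
\midrule
\cite{zhang} & server, noise & two expansions, cancellation, Young's inequality twice\\
\cite{puda,guo} & network, exact gradients & two expansions, cancellation, matrix-weighted norm\\
\cite{xu} & network, exact gradients & new variables, four operators, matrix-weighted norms\\
This paper & server, noise & orthogonal splitting of one vector, Euclidean norm\\
\bottomrule
\end{tabular}
\end{table}

{\bf Contribution.} We prove the theorem of \cite{zhang} for the same algorithm, Lyapunov function and noise schedule, with a smaller constant and a wider range of step sizes. The simplification is in the primal-dual analysis. We write both new errors in terms of the two orthogonal parts of one vector, see \eqref{eq-split}, and the key inequality \eqref{eq-chain} follows in three lines. No error recursion is expanded, no matrix-weighted norm appears, and the noise is dealt with once, at the end. What we contribute is this derivation: the inequality itself, and with it the better constants, can also be obtained by carrying the noise through the calculation in \cite{puda}. For privacy we use the standard Chernoff bound on the privacy loss \cite{dwork,bun,abadi}, applied directly to the transcript, so R\'enyi divergences and composition and conversion theorems are not needed. The only results we quote are textbook facts of convex analysis. Table \ref{tab-1} compares the proofs.

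\textbf{Notation.}
The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $[n]=\{1,\ldots,n\}$. A bold vector $\bx=[x_1;\ldots;x_n]\in\mathbb R^{nd}$ has $n$ blocks in $\mathbb R^d$. The matrix $\bP$ replaces every block by the average of the blocks, and $\bL=\bI-\bP$. Thus $\bP$ and $\bL$ are complementary orthogonal projections. We write $\prox_g(z)=\arg\min_x\{g(x)+\frac12\|x-z\|^2\}$ and apply this map to bold vectors block by block.

\section{Problem Formulation and LDP}
This section recalls the setting of \cite{zhang}.

\subsection{Problem Formulation}
Each of $n$ workers holds $m$ samples, and $f_{il}$ is the differentiable loss of sample $l$ at worker $i$. The problem is
\begin{equation}\label{eq-problem}
\operatorname*{minimize}_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+g(x),\qquad f_i=\frac1m\sum_{l=1}^m f_{il}.
\end{equation}
Worker $i$ keeps its own model $x_i$, and we set $f(\bx)=\frac1n\sum_{i=1}^n f_i(x_i)$. The models agree exactly when $\bL\bx=0$.

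\begin{assumption}\label{asm-convex}
The function $f$ is $\mu_f$-strongly convex and $L_f$-smooth on $\mathbb R^{nd}$, with $\mu_f>0$. The regularizer $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.
\end{assumption}

Problem \eqref{eq-problem} then has a unique solution $x^\star$, characterized by
\begin{equation}\label{eq-opt}
-\frac1n\sum_{i=1}^n\nabla f_i(x^\star)\in\partial g(x^\star).
\end{equation}

\subsection{Local Differential Privacy}
The server follows the protocol but reads every message. Two inputs are \emph{adjacent at worker $i$} if they differ only in one sample gradient $\nabla f_{il}$ of that worker.

\begin{definition}[$(\epsilon,\delta)$-LDP]
A randomized output $\mathcal A$ is $(\epsilon,\delta)$-LDP for worker $i$ if
$\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$
for all measurable sets $O$ and all inputs $\mathcal D,\mathcal D'$ adjacent at worker $i$.
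\end{definition}

\section{The Algorithm}
The algorithm of \cite{zhang} starts from a point $\bx^1$ and $\bLambda^1=0$. For $t\in[T]$ it computes
\begin{equation}\label{eq-alg}
\left\{
\begin{aligned}
\tldx^{t+1}&=\bx^t-\gamma\left(\nabla f(\bx^t)+\bzeta^t+\bLambda^t\right),\\
\bLambda^{t+1}&=\bLambda^t+\bL\tldx^{t+1},\\
\bz^{t+1}&=(\bI-\gamma\bL)\tldx^{t+1},\\
\bx^{t+1}&=\prox_{\frac\gamma n g}(\bz^{t+1}).
\end{aligned}
\right.
\end{equation}
Here $\gamma>0$ is the step size, $\bzeta^t$ is the privacy noise, and the $i$-th block of $\nabla f(\bx^t)$ is $\frac1n\nabla f_i(x_i^t)$. Worker $i$ uploads $\widetilde x_i^{t+1}$, receives the average of the uploads, and performs its part of the last three updates locally. The regularizer, the parameters and $\bx^1$ are public. A random $\bx^1$, independent of the data and the noise, is covered by conditioning on it.

\section{Analysis}
We state one lemma for privacy and one for utility, and then combine them. The proofs are in Appendix \ref{section-app}.

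\subsection{Separate Analysis of Privacy and Utility}
\begin{assumption}\label{asm-noise}
The vectors $\bzeta^t\sim\mathcal N(0,\xi_t^2\bI)$, $t\in[T]$, are independent, and $\xi_t>0$.
\end{assumption}

\begin{assumption}\label{asm-B}
There is a constant $B>0$ such that $\|\nabla f_{il}(x_i^t)\|\le B$ for every admissible sample loss $f_{il}$ and every possible iterate $x_i^t$.
\end{assumption}

In \cite{zhang}, the proximal operator of $g$ is assumed to be bounded, and this serves only to supply the constant $B$ for both inputs of an adjacent pair. We assume just the bound itself.

\begin{lemma}\label{lem-privacy}
Let Assumptions \ref{asm-noise} and \ref{asm-B} hold, and put $\rho_t=2B^2/(n^2m^2\xi_t^2)$ and $\rho=\sum_{t=1}^T\rho_t$. For every $\delta\in(0,1)$ and every worker $i$, the transcript $(\tldx^2,\ldots,\tldx^{T+1})$ is $(\epsilon,\delta)$-LDP with $\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$. In particular, so is the message sequence $\{\widetilde x_i^t\}_t$.
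\end{lemma}

To measure utility, let $\bx^\star=[x^\star;\ldots;x^\star]$ and define
\begin{equation}\label{eq-Phi}
\bLambda^\star=-\bL\nabla f(\bx^\star),\qquad
\Phi^t=\|\bx^t-\bx^\star\|^2+\gamma\|\bLambda^t-\bLambda^\star\|^2 .
\end{equation}
This is the Lyapunov function of \cite{zhang}.\footnote{It is written there with $\by^t-\by^\star$ in place of $\bLambda^t-\bLambda^\star$, where $\by^t=\by^1+\bLambda^t$, $\bL\by^1=0$, and $\by^\star$ is an optimal multiplier for the constraint $\bL\bx=0$. The proof there uses the multiplier with $\bL\by^\star=-\bL\nabla f(\bx^\star)$ and $\by^t-\by^\star$ in the range of $\bL$. This is $\by^\star=\by^1+\bLambda^\star$, so the two differences are equal. Some such choice is necessary: adding a large vector in $\ker\bL$ to $\by^\star$ preserves optimality but adds the same large constant to every $\Phi^t$.}

\begin{lemma}\label{lem-descent}
Let Assumptions \ref{asm-convex} and \ref{asm-noise} hold, and put $c=\min\{\mu_f,1\}$. If $0<\gamma\le\min\{1,1/L_f\}$, then
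\begin{equation}\label{eq-descent}
\bE[\Phi^{t+1}]\le(1-\gamma c)\,\bE[\Phi^t]+nd\gamma^2\xi_t^2 .
\end{equation}
\end{lemma}

\subsection{Privacy-Utility Analysis with Dynamic Allocation}
By \eqref{eq-descent}, the noise of round $t$ enters the final bound with weight $q_t=(1-\gamma c)^{T-t}$. The schedule of \cite{hong,zhang} gives this round a share of the privacy budget proportional to $\sqrt{q_t}$.

\begin{theorem}\label{thm-final}
Let Assumptions \ref{asm-convex}, \ref{asm-noise} and \ref{asm-B} hold. Fix $T\ge1$, $\epsilon>0$ and $\delta\in(0,1)$, and let $\rho_{\rm tgt}>0$ solve $\epsilon=\rho_{\rm tgt}+2\sqrt{\rho_{\rm tgt}\ln(1/\delta)}$. Run \eqref{eq-alg} with $0<\gamma<1$, $\gamma\le1/L_f$ and
\begin{equation}\label{eq-variance}
\xi_t^2=\frac{2B^2S}{\rho_{\rm tgt}\,n^2m^2\sqrt{q_t}},\qquad S=\sum_{k=1}^T\sqrt{q_k}.
\end{equation}
Then the message sequence $\{\widetilde x_i^t\}_t$ of every worker $i$ is $(\epsilon,\delta)$-LDP, and
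\begin{equation}\label{eq-final}
\bE[\Phi^{T+1}]\le\left(1-\gamma\min\{\mu_f,1\}\right)^T\bE[\Phi^1]
+\frac{8B^2d}{\left(\sqrt{\epsilon+\ln\frac1\delta}-\sqrt{\ln\frac1\delta}\right)^2nm^2\min\{\mu_f^2,1\}} .
\end{equation}
\end{theorem}

Theorem 4.5 of \cite{zhang} is this statement with $\gamma\le\min\{1/4,1/L_f\}$ and with $20$ in place of $8$. Both differences come from the applications of Young's inequality in that paper, which are not needed here.

\section{Conclusions}
We have given a short proof of the privacy-utility theorem of Zhang, Fay and Johansson, in a slightly stronger form. The primal-dual part of the proof reduces to convexity of the squared norm, Pythagoras' theorem and one quadratic identity. It uses the fact that averaging at a server is an orthogonal projection, so it does not replace the analyses in \cite{puda,xu,guo} for general networks.

\begin{thebibliography}{99}

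\bibitem{hong}
J.~Hong, Z.~Wang, and J.~Zhou, ``Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent,'' in \emph{ACM Conference on Fairness, Accountability, and Transparency}, 2022. arXiv:2101.07413.

\bibitem{zhang}
J.~Zhang, D.~Fay, and M.~Johansson, ``Dynamic privacy allocation for locally differentially private federated learning with composite objectives,'' in \emph{IEEE International Conference on Acoustics, Speech and Signal Processing}, 2024. arXiv:2308.01139.

\bibitem{puda}
S.~A. Alghunaim, E.~K. Ryu, K.~Yuan, and A.~H. Sayed, ``Decentralized proximal gradient algorithms with linear convergence rates,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, 2021. arXiv:1909.06479.

\bibitem{p2d2}
S.~A. Alghunaim, K.~Yuan, and A.~H. Sayed, ``A linearly convergent proximal gradient algorithm for decentralized optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.07996.

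\bibitem{guo}
L.~Guo, X.~Shi, W.~Xu, and J.~Cao, ``Local adapt-then-combine algorithms for distributed nonsmooth optimization: Achieving provable communication acceleration,'' arXiv:2602.16148, 2026.

\bibitem{xu}
J.~Xu, Y.~Tian, Y.~Sun, and G.~Scutari, ``Distributed algorithms for composite optimization: Unified framework and convergence analysis,'' \emph{IEEE Transactions on Signal Processing}, vol.~69, 2021. arXiv:2002.11534.

\bibitem{lead}
Y.~Li, X.~Liu, J.~Tang, M.~Yan, and K.~Yuan, ``Decentralized composite optimization with compression,'' arXiv:2108.04448, 2021.

\bibitem{proxskip}
K.~Mishchenko, G.~Malinovsky, S.~Stich, and P.~Richt\'arik, ``ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!,'' in \emph{International Conference on Machine Learning}, 2022. arXiv:2202.09357.

\bibitem{dwork}
C.~Dwork and G.~N. Rothblum, ``Concentrated differential privacy,'' arXiv:1603.01887, 2016.

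\bibitem{bun}
M.~Bun and T.~Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{Theory of Cryptography Conference}, 2016, pp.~635--658.

\bibitem{abadi}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang, ``Deep learning with differential privacy,'' in \emph{ACM Conference on Computer and Communications Security}, 2016.

\bibitem{beck}
A.~Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.

\end{thebibliography}

\appendix
\section{Appendix}\label{section-app}
Throughout, $\mcf^t$ is the $\sigma$-algebra generated by $\bzeta^1,\ldots,\bzeta^{t-1}$. It determines $\bx^t$ and $\bLambda^t$ and is independent of $\bzeta^t$.

\subsection{Proof of Lemma \ref{lem-privacy}}
Let $f,f'$ come from adjacent inputs, and let $p,p'$ be the corresponding densities of the transcript. By \eqref{eq-alg}, the pair $(\bx^t,\bLambda^t)$ is the same function of the earlier messages for both inputs. Given those messages, $\tldx^{t+1}$ is Gaussian with covariance $\gamma^2\xi_t^2\bI$. Replacing $f$ by $f'$ shifts its mean by $\gamma\bh^t$, where $\bh^t=\nabla f(\bx^t)-\nabla f'(\bx^t)$. Only one sample changes, so $\|\bh^t\|\le2B/(nm)$. Hence, along a run with input $f$,
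\[
\ln\frac{p}{p'}=\sum_{t=1}^T\frac{\|\bzeta^t+\bh^t\|^2-\|\bzeta^t\|^2}{2\xi_t^2}\le\rho+M,
\qquad M=\sum_{t=1}^T\frac{\langle\bh^t,\bzeta^t\rangle}{\xi_t^2}.
\]
Given $\mcf^t$, the $t$-th term of $M$ is a centered Gaussian with variance $\|\bh^t\|^2/\xi_t^2\le2\rho_t$. Conditioning successively on $\mcf^T,\ldots,\mcf^1$ gives $\bE[e^{sM}]\le e^{s^2\rho}$ for all $s$. Take $s=\sqrt{\ln(1/\delta)/\rho}$, so that $\epsilon=\rho+2s\rho$. By Markov's inequality,
\[
\Pr[p>e^\epsilon p']\le\Pr[M>2s\rho]\le e^{s^2\rho-2s^2\rho}=\delta .
\]
Splitting a measurable set $O$ according to whether $p\le e^\epsilon p'$ gives $\int_Op\le e^\epsilon\int_Op'+\delta$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-descent}}
We use the following textbook facts. For a proper, closed and convex $\phi$, the map $\prox_\phi$ is $1$-Lipschitz, and $x=\prox_\phi(z)$ if and only if $z-x\in\partial\phi(x)$ \cite[Theorems 6.42 and 6.39]{beck}. Under Assumption \ref{asm-convex}, the vectors $\be=\bx^t-\bx^\star$ and $\bw=\nabla f(\bx^t)-\nabla f(\bx^\star)$ satisfy $\|\bw\|^2\le L_f\langle\be,\bw\rangle$ and $\langle\be,\bw\rangle\ge\mu_f\|\be\|^2$ \cite[Section 2.1]{nesterov}. For $\gamma\le1/L_f$ these give the usual contraction of a gradient step,
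\begin{equation}\label{eq-gd}
\|\be-\gamma\bw\|^2\le\|\be\|^2-\gamma\langle\be,\bw\rangle\le(1-\gamma\mu_f)\|\be\|^2 .
\end{equation}

Put $\bz^\star=\bx^\star-\gamma(\nabla f(\bx^\star)+\bLambda^\star)=\bx^\star-\gamma\bP\nabla f(\bx^\star)$. Every block of $\bz^\star$ equals $x^\star-\frac\gamma n\cdot\frac1n\sum_i\nabla f_i(x^\star)$. Thus $\bL\bz^\star=0$, and $\prox_{\frac\gamma ng}(\bz^\star)=\bx^\star$ by \eqref{eq-opt}.

Let $\bu=\tldx^{t+1}-\bz^\star$ and $\bv=\bLambda^t-\bLambda^\star$. Both $\bLambda^t$ and $\bLambda^\star$ lie in the range of $\bL$, so $\bP\bv=0$ and $\bL\bv=\bv$. The two middle updates in \eqref{eq-alg} therefore read
\begin{equation}\label{eq-split}
\bz^{t+1}-\bz^\star=(1-\gamma)\bu+\gamma\bP(\bu+\bv),\qquad
\bLambda^{t+1}-\bLambda^\star=\bL(\bu+\bv).
\end{equation}
Since $\|\bx^{t+1}-\bx^\star\|\le\|\bz^{t+1}-\bz^\star\|$ and $\|\cdot\|^2$ is convex,
\begin{equation}\label{eq-chain}
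\begin{aligned}
\Phi^{t+1}&\le(1-\gamma)\|\bu\|^2+\gamma\|\bP(\bu+\bv)\|^2+\gamma\|\bL(\bu+\bv)\|^2\\
&=(1-\gamma)\|\bu\|^2+\gamma\|\bu+\bv\|^2\\
&=\|\bu+\gamma\bv\|^2+(1-\gamma)\gamma\|\bv\|^2 .
\end{aligned}
\end{equation}
The first equality is Pythagoras' theorem. In the second, both sides equal $\|\bu\|^2+2\gamma\langle\bu,\bv\rangle+\gamma\|\bv\|^2$.

By the first update in \eqref{eq-alg}, $\bu+\gamma\bv=\be-\gamma\bw-\gamma\bzeta^t$. The noise is centered and independent of $\mcf^t$, so \eqref{eq-gd} and \eqref{eq-chain} give
\[
\bE[\Phi^{t+1}\mid\mcf^t]\le(1-\gamma\mu_f)\|\be\|^2+nd\gamma^2\xi_t^2+(1-\gamma)\gamma\|\bv\|^2\le(1-\gamma c)\Phi^t+nd\gamma^2\xi_t^2 .
\]
Taking expectations proves \eqref{eq-descent}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-final}}
Under \eqref{eq-variance}, the numbers $\rho_t=\rho_{\rm tgt}\sqrt{q_t}/S$ sum to $\rho_{\rm tgt}$, and Lemma \ref{lem-privacy} gives the privacy claim. Since $\sqrt{1-\gamma c}\le1-\gamma c/2$, summing a geometric series gives $S\le2/(\gamma c)$. Iterating \eqref{eq-descent}, we obtain
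\[
\bE[\Phi^{T+1}]\le(1-\gamma c)^T\bE[\Phi^1]+nd\gamma^2\sum_{t=1}^Tq_t\xi_t^2,
\qquad
nd\gamma^2\sum_{t=1}^Tq_t\xi_t^2=\frac{2B^2d\,\gamma^2S^2}{\rho_{\rm tgt}\,nm^2}\le\frac{8B^2d}{\rho_{\rm tgt}\,nm^2c^2}.
\]
This is \eqref{eq-final}, because $\sqrt{\rho_{\rm tgt}}=\sqrt{\epsilon+\ln(1/\delta)}-\sqrt{\ln(1/\delta)}$. \hfill$\square$

\end{document}
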